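# Which Existential Rules Admit Arithmetic? A Dichotomy for Single-Head Datalog± with Limit Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule languages for Knowledge Graphs need both existential quantifiers and arithmetic. Berent, Nissl, and Sallinger combined the two for warded rules. We characterize all finite sets $\Sigma$ of single-head existential rules that tolerate limit arithmetic. The programs *over* $\Sigma$ are obtained by adding numbers and, optionally, one argument that ranges over database constants. Their worst-case behaviour is governed by one invariant, the *sharing depth* of $\Sigma$. If the depth is finite, every program over $\Sigma$ can be rewritten without existential quantifiers. Its data complexity is then in P for type-consistent arithmetic and in coNP for linear arithmetic. If the depth is infinite, some type-consistent program over $\Sigma$ has no existential-free type-consistent rewriting, and its data complexity is not in P unless FPT = W[1]. If, in addition, $\Sigma$ is weakly frontier-guarded, some linear program over $\Sigma$ is undecidable. Warded, weakly sticky, and Skolem-terminating rule sets have finite depth, whereas two guarded rules can have infinite depth.

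## 1 Introduction

Applications of Datalog ask for two features that the basic language lacks. Ontological reasoning needs rules that assert the existence of unknown objects, and the Datalog± family provides these. Data analysis needs recursion through numbers. Limit Datalog provides this by keeping only an upper or a lower bound for each tuple of objects [Kaminski et al., 2017].

Systems such as Vadalog [Bellomarini et al., 2018] use both features. Berent, Nissl, and Sallinger [2022] pointed out that no decidable combination was known, and they gave a polynomial data complexity bound for warded rules with type-consistent arithmetic. Wardedness, however, is one of many conditions that make existential rules tractable. A language designer needs to know which of them remain useful once numbers are added, and how far such a language can be extended.

We answer this question for single-head rules, with no further syntactic assumption. The answer depends on how derivations share nulls. A derivation can be unfolded towards a tree until joins force some nulls to be created once and used several times. We define the *sharing depth* of a rule set as the largest depth to which such forced sharing can be nested.

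**Main Contributions.** A program *over* a rule set $\Sigma$ adds numbers to $\Sigma$ and possibly a *tag*, which is an extra argument holding a database constant. We prove the following.

- If the sharing depth is finite, existential quantifiers can be *eliminated* from every program over $\Sigma$ without changing its arithmetic. Data complexity is in P for type-consistent programs and in coNP for linear programs.
- If the depth is infinite, some type-consistent program over $\Sigma$ has *no type-consistent rewriting* without existential quantifiers. This needs no complexity assumption. The same program is *intractable* unless FPT = W[1].
- If the depth is infinite and $\Sigma$ is weakly frontier-guarded, a fixed linear program over $\Sigma$ is *undecidable*.
- Warded, weakly sticky, and Skolem-terminating rule sets have finite depth.

Assuming FPT ≠ W[1], there is therefore a *largest* single-head language that is closed under adding tags and stays tractable with type-consistent arithmetic. The criterion is semantic, like chase termination, and we do not give a procedure for deciding it.

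**Organization.** Section 2 fixes notation and Section 3 reviews earlier work. Section 4 defines sharing depth and states the dichotomy. Section 5 gives the lower bounds, the syntactic fragments, and the rewriting algorithm. Section 6 concludes. Full proofs are in the appendix.

## 2 Preliminaries

**Datalog± with Limit Arithmetic.** A predicate has object positions and at most one numeric position. A predicate with a numeric position is either *exact* or a *limit* predicate. Interpretations use the standard integers, and a limit atom $A(\mathbf t,m)$ implies $A(\mathbf t,m')$ for all $m'\le m$. These are max predicates. Min predicates reduce to them by changing signs.

A *rule* has the form
$$B_1\wedge\dots\wedge B_s\wedge\varphi\;\to\;\exists\mathbf z\,H. \tag{1}$$
The $B_i$ are atoms whose numeric arguments are distinct variables. The formula $\varphi$ is a conjunction of comparisons $t\ge0$. The head $H$ is a single atom whose predicate is not exact, and $\mathbf z$ lists the object variables of $H$ that do not occur in the body. The other object variables of $H$ form the *frontier*.

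A *program* is a finite set of rules. It is *linear* if all numeric terms are affine with integer coefficients. A linear program is *type-consistent* if, in each rule, every numeric variable is the argument of some $B_i$, and the variables from limit atoms have non-negative coefficients in $\varphi$ and $H$.

A *database* is a finite set of facts, with numbers in binary. *Fact entailment* for a fixed program $\mathcal P$ asks, given a database $D$ and a fact $\alpha$, whether $\mathcal P\cup D\models\alpha$. A *rewriting* of $\mathcal P$ is a program without existential quantifiers that gives the same answers for all $D$ and $\alpha$ over the predicates of $\mathcal P$.

**Fact 1** [Kaminski et al., 2017]. *For a fixed program without existential quantifiers, fact entailment is in coNP if the program is linear, and in P if it is type-consistent.*

Kaminski et al. require every numeric variable to occur in some $B_i$. For linear programs this is arranged with a limit predicate that holds for all integers.

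**Warded and Frontier-Guarded Rules.** A *rule set* is a program without numbers. Its *affected* positions form the least set containing the head positions of all existential variables and of all frontier variables whose body occurrences are all affected. A body variable is *harmless* if it occurs at some unaffected body position. A frontier variable that is not harmless is *dangerous*. During the chase, harmless variables take only constants as values.

A rule set is *weakly frontier-guarded* if, in every rule, the dangerous variables (if any) occur together in one body atom, the *guard* [Baget et al., 2011]. It is *warded* if this atom, now called the *ward*, can be chosen to share only harmless variables with the rest of the body [Arenas et al., 2014].

**Skeletons and Tags.** The *skeleton* of a program is the rule set obtained by deleting all numeric arguments and comparisons.

**Definition 1.** A *tagging* of a rule set $\Sigma$ gives each predicate one more object argument. It replaces each rule by any finite number of rules
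$$B_1(y_1)\wedge\dots\wedge B_s(y_s)\wedge E(y_0,\dots,y_s)\to\exists\mathbf z\,H(y_0),$$
where only the new arguments are displayed, the $y_i$ are fresh distinct variables, and $E$ is a new predicate occurring in no head. It may also contain rules $R(\mathbf x,y)\to\mathit{Out}(y)$, where $R$ is a predicate of $\Sigma$ and $\mathit{Out}$ is new. A program is *over* $\Sigma$ if its skeleton is $\Sigma$ or a tagging of $\Sigma$.

Tag variables are harmless, so tagging adds no joins on nulls. In particular, it preserves wardedness and weak frontier-guardedness.

## 3 Related Work

The closest work is that of Berent et al. [2022], whose positive result concerns warded, type-consistent programs. Their undecidability proof multiplies variables, so it does not apply to linear programs. Limit Datalog without existential rules is studied by Kaminski et al. [2017; 2022], and a higher-order version by Cathcart Burn et al. [2021]. Our circuit construction uses the positive-cycle test of Kaminski et al. [2017].

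Without arithmetic, warded rules can be rewritten into Datalog [Berger et al., 2019]. Controlling joins on nulls is also the idea behind sticky rules [Calì et al., 2012], shy rules [Leone et al., 2019], and generalizations of weak stickiness [Milani and Bertossi, 2016]. Lyon and Rudolph [2023] use derivation graphs to characterize classes of rule sets with models of bounded treewidth. Sharing depth draws a different boundary, since it separates warded rules from guarded rules.

The form of our tractability classification follows Grohe [2007]. The digit encoding in the lower bound is the usual one for parameterized subset sum [Downey and Fellows, 1995]. Non-rewritability rests on a circuit lower bound of Garg et al. [2020]. The undecidability proof checks a lossy computation by running it forwards and backwards, an idea used for pushdown systems by Schmitz and Zetzsche [2019].

## 4 Sharing Depth of Existential Rules

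**Definition 2.** A *derivation* of a program is a finite acyclic directed multigraph with a root that is reachable from every node. Each node $v$ has an atom $\mathrm{at}(v)$ and is of one of two kinds.

- A *fact node* is labelled by a fact $\mathrm{at}(v)$ and has no incoming edge.
- A *rule node* is labelled by a rule (1) and has a substitution $\theta_v$ satisfying $\varphi$, with $\mathrm{at}(v)=H\theta_v$. Each existential variable $z$ is mapped to the null $(v,z)$, which is *born* at $v$. For each $i\le s$ there is one incoming edge, from the *premise* $v[i]$. The atom $B_i\theta_v$ equals $\mathrm{at}(v[i])$, except that its number may be smaller if it is a limit atom.

**Definition 3.** Let $\pi$ be a derivation of a rule set. An *unfolding* of $\pi$ is a derivation $\pi'$ with a map $h:\pi'\to\pi$ that preserves the root and the labels and satisfies $h(v[i])=h(v)[i]$. We call $\pi$ *tight* if $h$ is injective for every unfolding.

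Thus a tight derivation shares a node only when its joins require this.

A node $v$ *post-dominates* $u$ if every path from $u$ to the root contains $v$. The post-dominators of $u$ are linearly ordered by reachability. If $u$ is not the root, let $e(u)$ be the first one after $u$. This is the first node through which all uses of $u$ pass.

**Definition 4.** Write $u\prec v$ if $v$ is an inner node of a path from $u$ to $e(u)$. The *depth* of a derivation is the largest $k$ for which there is a chain $u_1\prec\dots\prec u_k$. The *sharing depth* $\mathrm{sd}(\Sigma)$ is the supremum of the depths of the tight derivations of $\Sigma$.

**Example 1.** Consider the guarded rules
$$R(x,y)\to\exists z\,R(y,z),\qquad R(x,y)\wedge B(x)\to B(y).$$
Start from the facts $R(a,t_0)$ and $B(t_0)$. Let node $b_i$ derive $R(t_{i-1},t_i)$ and node $j_i$ derive $B(t_i)$, with root $j_n$. For $i<n$, the node $b_i$ is used by $b_{i+1}$ and by $j_i$. The join at $j_{i+1}$ forces both to use the same null, so the derivation is tight. We have $e(b_i)=j_n$ and $b_1\prec\dots\prec b_n$. Hence the sharing depth is infinite.

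**Theorem 1.** *For every finite set $\Sigma$ of single-head existential rules, the following are equivalent:*

*(i) $\mathrm{sd}(\Sigma)$ is finite.*

*(ii) Every type-consistent program over $\Sigma$ has a type-consistent rewriting.*

*If FPT ≠ W[1], they are also equivalent to:*

*(iii) Fact entailment is in P for every type-consistent program over $\Sigma$.*

*If $\Sigma$ is weakly frontier-guarded, then (i) and (ii) are equivalent, with no complexity assumption, to:*

*(iv) Fact entailment is decidable for every linear program over $\Sigma$.*

**Corollary 1.** *The rule sets of finite sharing depth form a class closed under tagging. If FPT ≠ W[1], it contains every class that is closed under tagging and whose members are skeletons only of type-consistent programs with fact entailment in P, among type-consistent programs.*

In other words, under this assumption it is the largest language closed under tagging in which type-consistent arithmetic is tractable.

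## 5 Arithmetic in Datalog±

**Negative Results.** Deep sharing gives two separate routes along which numbers can travel, and joins force both routes to follow the same sequence of choices. One route checks a lower bound and the other an upper bound. Together they check an equality.

**Theorem 2.** *If $\mathrm{sd}(\Sigma)$ is infinite, some type-consistent program over $\Sigma$ has no type-consistent rewriting. Fact entailment for this program is not in P unless FPT = W[1].*

The proof uses one tag for each node of a derivation. For weakly frontier-guarded rules, finitely many tags suffice to control derivations of any size.

**Theorem 3.** *If $\Sigma$ is weakly frontier-guarded and $\mathrm{sd}(\Sigma)$ is infinite, fact entailment is undecidable for some fixed linear program over $\Sigma$.*

### 5.1 Fragments of Finite Sharing Depth

Constants have *rank* 0. A null born at $v$ has rank one more than the largest rank of a frontier value at $v$, or rank 1 if there is none. A null is *joined* in a derivation if, at some node, it is the value of a variable with at least two body occurrences.

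**Proposition 1.** *(a) A warded rule set with at most $s\ge1$ body atoms per rule has sharing depth at most $s$.*

*(b) If every derivation of $\Sigma$ has at most $r$ joined nulls of rank greater than $c$, then $\mathrm{sd}(\Sigma)\le c+r+1$.*

Part (b) covers two further families. If the Skolem chase terminates on all databases, then ranks are uniformly bounded [Marnette, 2009], so we can take $r=0$. In a weakly sticky set, a repeated body variable either occurs at a position that holds only nulls of bounded rank, or its value is passed to every atom derived from that rule application [Calì et al., 2012]. In the second case the value occurs at the root, so we can take the maximal arity for $r$.

### 5.2 Reasoning Algorithm

The rewriting uses Skolem terms that may forget arguments. When a rule fires, it keeps some frontier values and replaces all other head variables by witnesses that are numerically best for the kept values. Constants have height 0, and each function symbol adds one to the height.

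> **Algorithm 1.** Input: a program $\mathcal P$ and a number $k$.
>
> 1. Take every rule $\sigma$ obtained from a rule of $\mathcal P$ by identifying some (possibly no) frontier variables, and every subset $K$ of its frontier. In the head, replace each object variable $y\notin K$ by $f_{\sigma,K,y}(K)$, and drop the quantifier. Call the resulting set of rules $\mathcal P^f$.
> 2. The *shape* of a ground term is the term with its constants left blank. For each predicate and each tuple of shapes of height at most $k$, introduce a predicate of the same kind whose object arguments fill the blanks. Keep the original predicate when all shapes have height 0.
> 3. For each rule of $\mathcal P^f$ and each assignment of shapes to its object variables under which all terms have height at most $k$, output the corresponding function-free rule.

**Theorem 4.** *If the skeleton of $\mathcal P$ has sharing depth at most $k$, Algorithm 1 outputs a rewriting of $\mathcal P$. The rewriting is linear, or type-consistent, whenever $\mathcal P$ is.*

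With Fact 1 and Proposition 1, this recovers the upper bound of Berent et al. and extends it.

**Corollary 2.** *Let the skeleton of $\mathcal P$ be warded, weakly sticky, or Skolem-terminating. Then fact entailment is in coNP if $\mathcal P$ is linear, and in P if $\mathcal P$ is type-consistent.*

## 6 Conclusion and Future Work

For single-head rule sets, finite sharing depth is exactly the condition under which existential quantifiers can be eliminated from all type-consistent programs over the set. Assuming FPT ≠ W[1], it is also the boundary of tractability. For weakly frontier-guarded sets it is the boundary of decidability with linear arithmetic.

The lower bounds concern the worst program over a rule set, and particular programs may be easier. We leave open whether Theorem 3 holds without its guardedness assumption, and whether finite sharing depth is decidable for guarded rules.

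## A Additional Definitions

Throughout the appendix, $s\ge1$ bounds the number of body atoms in the rules of $\Sigma$. Every node reaches itself.

**Derivations.** We use four elementary properties.

**(D1)** $\mathcal P\cup D\models\alpha$ holds if and only if some derivation with all its facts in $D$ has root atom $\alpha$, possibly with a larger number if $\alpha$ is a limit fact. Indeed, a derivation maps into any model by choosing witnesses in topological order. Conversely, the oblivious chase, closed under decreasing limit values, is a model, and its rule applications supply derivations.

**(D2)** A null in $\mathrm{at}(v)$ occurs in all atoms along some path from its birth to $v$.

**(D3)** Every entailed fact has a derivation whose skeleton is tight. To see this, note that the map $h$ of an unfolding is onto, and that an unfolding of $\pi$ has at most as many nodes as $\pi$ has paths to the root. An unfolding with the most nodes is therefore tight. Tracing an object variable backwards to a constant or a birth uses only labels and premise indices. Hence $\theta_v(x)$ is a constant exactly when $\theta_{h(v)}(x)$ is, and then the two are equal. Copying numbers along $h$ now gives a derivation of the same fact.

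**(D4)** If $v\ne u$ is reachable from $u$, then either $u\prec v$ or $e(u)$ reaches $v$. If $u\prec v$, then $e(u)$ post-dominates $v$, so $e(v)$ reaches $e(u)$. Thus $\prec$ is transitive. Also, if $u\prec v$, there are two paths from $u$ to $e(u)$ with no common inner node. This is clear if $u$ has an edge to $e(u)$. Otherwise it follows from Menger's theorem, since a separating node would be an earlier post-dominator.

**Monotone Real Circuits.** These circuits have Boolean inputs and output, and their gates compute arbitrary non-decreasing real functions of at most two arguments.

Let $G$ be a hypergraph. An instance of $\mathrm{CSP}(G,n)$ gives a table $T_C\subseteq[n]^C$ for each hyperedge $C$. It asks whether some map from the vertices to $[n]$ restricts to a member of every table. This is a monotone Boolean function with one input bit per possible table entry.

**Fact 2** [Garg et al., 2020]. *For every $c$ there is a hypergraph $G$ with hyperedges of size at most 3 such that $\mathrm{CSP}(G,n)$ has no monotone real circuits of size $O(n^c)$.*

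More precisely, their lifting theorem for triangle-dags and their translation to monotone CSP give the following, for an absolute constant $\Delta$. If an unsatisfiable CNF over $\nu$ variables needs resolution width $w$ and has clause hypergraph $G$, then $\mathrm{CSP}(G,\nu^\Delta)$ needs monotone real circuits of size $\nu^{\Omega(w)}$. For Fact 2, fix a 3-CNF with sufficiently large $w$ [Ben-Sasson and Wigderson, 2001], and let $\nu$ grow by adding unused variables.

**Affine Automata.** An *affine automaton* is a finite automaton whose transitions $\delta$ carry maps $f_\delta(x)=(cx+w)/d$, with $c,d\in\{1,2,3\}$ and $w\in\{-2,\dots,2\}$. A *run* $\gamma$ is a path from the initial state. Its value $q(\gamma)\in\mathbb Q$ results from applying its maps, in order, to 0. A run is *integral* if all its prefixes have integer values. It is *accepting* if it is integral, ends in a final state, and has value 0.

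Existence of an accepting run is undecidable, by the encoding of two counters as $2^a3^b$ [Minsky, 1967]. The automaton first adds 1. Increments multiply and decrements divide. The zero test for the prime $p$ applies $(x-j)/p$ and then $px+j$, for some $0<j<p$. The machine halts with empty counters, and the automaton finally subtracts 1. We only use these automata, whose accepting runs have length at least 2.

## B Proofs for Section 4

For a node $u$, let $N(u)$ be the least set of nulls that contains those born at $u$, and those born at any node whose atom contains a member of $N(u)$. Let $S(u)$ consist of $u$ and all nodes whose atoms contain a member of $N(u)$.

If $v\in S(u)$ and $v\ne u$, then by minimality $\mathrm{at}(v)$ contains a member of $N(u)$ not born at $v$. So $v$ has a premise in $S(u)$. Hence every node of $S(u)$ is reachable from $u$ within $S(u)$. We call a variable at $v$ *$u$-marked* if $\theta_v$ maps it into $N(u)$.

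**Lemma 1.** *Let $u,v$ be nodes of a tight derivation, and let $J$ be a non-empty set of indices $i$ with $v[i]\in S(u)$. Suppose that no $u$-marked variable of an atom $B_i$ with $i\in J$ occurs in the head or in an atom $B_j$ with $j\notin J$. Then every path from $u$ to the root enters $v$ by an edge with index in $J$.*

*Proof.* Add a copy $w'$ of every node $w\in S(u)\setminus\{v\}$ that reaches $v$. The premises of $w'$ are the copies of the premises of $w$ where these exist, and the originals otherwise. In the substitution of $w'$, replace every $(b,z)\in N(u)$ by $(b',z)$. This is consistent, because an uncopied premise lies outside $S(u)$ and contains no such null.

Redirect the edges of $v$ with index in $J$ so that they come from the copies, and rename the values of the marked variables of these atoms in the same way. By hypothesis, the head and the other body atoms of $v$ are unchanged. Deleting the nodes that no longer reach the root leaves an unfolding.

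This unfolding contains $u'$, since $u$ reaches each $v[i]$ with $i\in J$ within $S(u)$. A path from $u$ to the root that avoids the redirected edges would keep $u$ as well, contradicting tightness. ∎

**Lemma 2.** *The following hold in a tight derivation.*

*(a) If $u\prec v$, then $v\in S(u)$. In particular, a null is born at $u$, and $N(v)\subseteq N(u)$.*

*(b) If the rule set is weakly frontier-guarded, then at every node the body atoms containing $u$-marked variables are connected through $u$-marked variables.*

*Proof.* (a) Suppose a path from $u$ to $v$ leaves $S(u)$, and let $x$ be its first node outside. Apply Lemma 1 at $x$ to the indices of all premises in $S(u)$. It shows that $x$ post-dominates $u$. Then $e(u)$ reaches $x$ and hence $v$, contradicting $u\prec v$.

(b) Suppose there are at least two components. All marked frontier variables occur in the guard, so some component contains none of them. Lemma 1 applies to its indices. But some path from $u$ to the root enters the node through another component, a contradiction. ∎

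**Lemma 3.** *If $\Sigma^+$ is a tagging of $\Sigma$, then $\mathrm{sd}(\Sigma^+)\le\mathrm{sd}(\Sigma)$.*

*Proof.* Take a tight derivation of $\Sigma^+$ with more than one node. Its $E$-atoms are facts, so its tags are constants. Delete the tags, the $E$-nodes, and the root if it is an $\mathit{Out}$-node. The result is a derivation of $\Sigma$. It is tight, because restoring the deleted parts in any unfolding gives an unfolding of the original.

The deleted nodes occur in no $\prec$-pair. This is clear for the root, and follows from Lemma 2(a) for fact nodes. On the remaining nodes, $\prec$ is unchanged. ∎

**Proof of Theorem 1 and Corollary 1.** By Lemma 3, Theorem 4, and Fact 1, statement (i) implies (ii), (iii), and (iv). Theorems 2 and 3 give the converses under the stated assumptions. The corollary follows from Lemma 3 and Theorem 2. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 2

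An *in-tree* in a derivation is a set of nodes in which every node except one, the *sink*, has one chosen edge to another node of the set. A *$k$-ladder* consists of two disjoint in-trees $A^+,A^-$ and $k$ pairwise disjoint paths, the *rungs*. Each rung has one end in each in-tree. All nodes of a ladder must be rule nodes.

**Lemma 4.** *For every $k\ge1$, every tight derivation of $\Sigma$ of sufficiently large depth contains a $k$-ladder.*

*Proof.* Suppose there is no $k$-ladder. Let $u_1\prec\dots\prec u_n$, and let $M$ be a path from $u_1$ through all $u_i$ to the root. All nodes used below are reachable from $u_1$, so they are rule nodes by Lemma 2(a).

A *stretch* is a subpath of $M$ from some $u_i$ to some $u_j$, and its *size* is $j-i+1$. An *ear* is a path that has exactly its two ends on $M$.

*Claim.* Every stretch $I$ of size $k(\ell+1)$, where $\ell\ge1$, contains a stretch $I'$ of size $\ell$ such that some ear starts in $I$ before $I'$ and ends after $I'$.

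Let $u$ be the first node of $I$. By (D4), the node $e(u)$ lies on $M$ after $I$, and there are paths $X,Y$ from $u$ to $e(u)$ with disjoint interiors. Scan $I\setminus\{u\}$, repeatedly cutting off the shortest initial segment that meets both interiors. If this yields $k$ segments, each contains a rung between the interiors, and we have a $k$-ladder.

So there are at most $k-1$ segments and a remainder. Remove the last node of each segment. At most $k$ pieces remain, each disjoint from $X$ or from $Y$. Together they contain at least $k\ell$ of the $u_i$. One piece therefore contains a stretch $I'$ of size $\ell$ that is disjoint from, say, $X$. By acyclicity, $X$ visits the nodes of $M$ in their order on $M$. Its subpath from its last visit before $I'$ to its next visit is the required ear. This proves the claim.

For large $n$, apply the claim $ks$ times to nested stretches. We get $ks$ ears with distinct first nodes, all starting before and ending after one node $v$ of $M$. Let $A^+$ be the part of $M$ up to and including $v$. Let $A^-$ be the rest of $M$ together with the inner nodes of the ears. Every node of $A^-$ other than the root has an edge into $A^-$, so both sets can be made in-trees.

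The first edges of the ears lead from $ks$ distinct nodes of $A^+$ into $A^-$. A node has at most $s$ premises, so $k$ of these edges are disjoint. They are the rungs of a $k$-ladder, a contradiction. ∎

**The Program.** Give every predicate of $\Sigma$ a tag and a limit argument. For each rule $\sigma$ and each set $J$ of its body indices, the program $\mathcal P_\Sigma$ has the rule
$$\bigwedge_i B_i(y_i,m_i)\wedge E_{\sigma,J}(y_0,y_1,\dots,w)\wedge(t\ge0)\to\exists\mathbf z\,H(y_0,t),$$
where $t=w+\sum_{i\in J}m_i$ and $E_{\sigma,J}$ is exact. It also has the rule $R(\mathbf x,y,m)\to\mathit{Out}(y)$ for every predicate $R$ of $\Sigma$. This is a type-consistent program over $\Sigma$.

**Lemma 5.** *Let $\mathrm{sd}(\Sigma)$ be infinite, and let $G$ have hyperedges of size at most 3. An instance of $\mathrm{CSP}(G,n)$ can be translated into a database $D$ such that it has a solution if and only if $\mathcal P_\Sigma\cup D\models\alpha$, where $\alpha$ depends only on $G$. Moreover, for a computable function $g$:*

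*(a) The translation takes time $g(G)\,n^{O(1)}$, with exponent independent of $G$.*

*(b) $D$ is a subset of a database $D_{G,n}$ with at most $g(G)\,n^{3(s+1)}$ facts. Membership of each of these facts in $D$ is a conjunction of at most $s+1$ input bits.*

*Proof.* Give the pairs $(x,C)$ with $x\in C$ distinct natural numbers $\iota(x,C)$. We form one list of weighted items for each vertex and each hyperedge.

- The list of a vertex $x$ has the items $a\in[n]$, with weight $\sum_{C\ni x}a\,n^{\iota(x,C)}$.
- The list of a hyperedge $C$ has the items $\mathbf a\in T_C$, with weight $-\sum_{x\in C}a_x\,n^{\iota(x,C)}$.

Choose one item from each list. In the total weight, the coefficient of each power of $n$ has absolute value below $n$. So the total is zero exactly when all coefficients vanish, that is, when the choices describe a solution. Let $k$ be the number of lists. Let $W$, depending only on $G$ and $n$, bound the absolute weights.

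Tightness is decidable, since unfoldings have bounded size. By Lemma 4, exhaustive search therefore finds a tight derivation $\pi$ with a $(k+1)$-ladder. Drop one rung so that no rung contains the root, and assign one list to each remaining rung.

The tags of a node $v$ are the pairs $(v,a)$. Here $a$ is an item from the list of the rung containing $v$, or $a=*$ if $v$ is on no rung. For each fact node $v$, put its fact into $D$ with tag $(v,*)$ and number 0.

For each rule node $v$ with rule $\sigma$, take every choice of tags for $v$ and its premises in which nodes on the same rung have the same item. Put the corresponding $E_{\sigma,J}$-fact into $D$, where $J$ indexes the chosen in-tree edges entering $v$. If the item of $v$ has weight $\omega$, the number $w$ in this fact is the sum of the applicable terms among the following:

- $W+\omega$ if $v$ is the $A^+$-end of a rung;
- $W-\omega$ if $v$ is the $A^-$-end of a rung;
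- $-kW$ if $v$ is a sink.

Let $\alpha=\mathit{Out}((\text{root},*))$. Properties (a) and (b) are immediate, with $D_{G,n}$ the database for the full tables.

Suppose that a choice of items has total weight zero, and tag $\pi$ accordingly. The numbers accumulate along the in-trees. They are non-negative before the sinks and zero at the sinks. All tests succeed, so $\alpha$ is entailed.

Conversely, take a derivation of $\alpha$. Delete its $\mathit{Out}$-node, its $E$-nodes, its tags, and its numbers. The first components of the tags map the result to $\pi$, preserving the root, the labels, and the premises. So the result is an unfolding of $\pi$, and the map is bijective by tightness. Each node of $\pi$ thus has one tag, and each rung has one item. If $\Omega$ is the total weight of these items, the tests at the two sinks imply $\Omega\ge0$ and $-\Omega\ge0$. ∎

**Lemma 6.** *For every type-consistent program $\mathcal Q$ without existential quantifiers there is a $c$ with the following property. For every fact $\alpha$ and every database $D_0$ with $d\ge1$ facts, a monotone real circuit of size $O(d^c)$ decides, given $D\subseteq D_0$, whether $\mathcal Q\cup D\models\alpha$.*

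*Proof.* Ground the object variables and the variables of exact atoms over $\mathcal Q\cup D_0$. Introduce an unknown $x_h\in\mathbb Z\cup\{\pm\infty\}$ for each ground atom, omitting limit arguments. The value $-\infty$ means that the atom is not derived. A derived atom without a limit argument has value 0.

A ground rule is *active* at $\mathbf x$ if all its body atoms have values above $-\infty$ and its comparisons hold. A fact of $D_0$ counts as a rule that is active when its input bit is 1. By type-consistency, activity is monotone, and an active rule demands
$$x_h\ge a_0+\sum_j a_jx_j$$
with integers $a_j\ge1$ in the sum. The least solution $\mathbf x^*$ describes the entailed facts. The numbers $V$ of unknowns and $R$ of rules are polynomial in $d$.

For each active rule and each summand $i$, draw an edge $i\to h$ of weight
$$a_0+(a_i-1)x_i+\sum_{j\ne i}a_jx_j,$$
where $0\cdot\infty=0$. This weight is monotone in $\mathbf x$.

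Start with all values at $-\infty$. In each *round*, raise the values simultaneously to meet the current demands. Also set $x_h=\infty$ if $h$ currently lies on a closed walk of positive weight and length at most $V$. Rounds preserve $\mathbf x\le\mathbf x^*$, because summing the demands around such a walk excludes a finite value for $x_h^*$.

Call a round *quiet* if it activates no new rule and raises no value to $\infty$. At most $V+R$ rounds are not quiet. Consider $V+1$ consecutive quiet rounds. If a rule raises $x_h$ in one of them other than the first, then one of its summands $x_i$ rose in the preceding round. The new value of $x_h$ is that value of $x_i$ plus the weight of the edge $i\to h$.

An increase in the last round thus traces back through $V+1$ increases, two of which concern the same unknown. The closed walk between them has positive weight. Weights do not decrease, so the last round sets this unknown to $\infty$, a contradiction. Hence $(V+1)(V+R+1)$ rounds reach $\mathbf x^*$.

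Each round needs polynomially many maxima, additions, multiplications by non-negative constants, and threshold tests. Closed walks are handled by $(\max,+)$ matrix products. With the convention $-\infty+\infty=-\infty$, all these operations are monotone. Identifying $[-\infty,\infty]$ with a closed real interval gives the circuit. ∎

**Proof of Theorem 2.** Suppose that $\mathcal P_\Sigma$ has a type-consistent rewriting, and let $c$ be its exponent from Lemma 6. By Lemma 5(b), $\mathrm{CSP}(G,n)$ then has monotone real circuits of size $O(n^{3(s+1)(c+1)})$ for every $G$ with hyperedges of size at most 3. This contradicts Fact 2.

The $p$-clique problem is the case where $G$ is the complete graph on $p$ vertices and every table is the edge relation of the input graph. If fact entailment for $\mathcal P_\Sigma$ is in P, Lemma 5(a) makes this problem fixed-parameter tractable. It is W[1]-complete [Downey and Fellows, 1995], so FPT = W[1]. ∎

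### C.2 Proof of Theorem 3

We reduce from acceptance for affine automata. Nulls will stand for runs, and numbers will be bounds on the values of these runs.

**Colours and Tags.** The *colour* of a non-empty run is its last transition together with its length modulo 3. The empty run has the colour *start*, which has residue 0 and ends in the initial state. A colour is *final* if it ends in a final state. A colour $\kappa'$ *follows* $\kappa$ if its transition leaves the state where $\kappa$ ends and its residue is one greater.

A partial colouring of the object variables of a rule is *admissible* in either of two cases:

1. No body variable is coloured, and no colour other than *start* is used.
2. The body atoms with coloured variables are connected through coloured variables. Some body variable has a colour $\kappa$ such that at most one other colour $\kappa'$ is used, and $\kappa'$ follows $\kappa$.

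For colours $a,b$ used in the rule, define $f_{ab}$ as follows. It is the identity if $a=b$. It is $f_\delta$ if $(a,b)=(\kappa,\kappa')$, where $\delta$ is the transition of $\kappa'$. It is $f_\delta^{-1}$ if $(a,b)=(\kappa',\kappa)$. All these maps are strictly increasing.

A tag is a partial colouring of the object positions of an atom. It may in addition have a *type* $(\tau,a)$, where $\tau\in\{+,-,<\}$ and $a$ is one of its colours. There is one further tag, *acc*.

**Instructions.** An *instruction* consists of a rule of $\Sigma$, an admissible colouring, a tag for each atom of the rule, and a constraint $\psi$. The tags have the position colours induced by the colouring, except that the head tag may be *acc*.

The constraint is built from *readings* $(\tau,a,m)$, where $m$ is a numeric variable. A body atom $B_i$ whose tag has type $(\tau,a)$ supplies the reading $(\tau,a,m_i)$, which need not be used. Up to three of the following steps supply further readings. Each step uses only colours of the rule, introduces a fresh variable $m'$, and adds its conditions to $\psi$.

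| Step | From | To | Conditions |
|---|---|---|---|
| begin | nothing | $(\pm,\mathit{start},m')$ | $m'\le0$ |
| move | $(\tau,a,m)$ with $\tau\in\{+,<\}$ | $(\tau,b,m')$ | $m'\le f_{ab}(m)$ |
| move | $(-,a,m)$ | $(-,b,m')$ | $m'\le-f_{ab}(-m)$ |
| turn | $(+,a,m)$ with $a$ final | $(<,a,m')$ | $m\ge0$ and $m'\le0$ |

If the head tag has type $(\tau,a)$, some reading $(\tau,a,m)$ must be available, and we add $m_0\le m$. If the head tag is *acc*, two readings $(<,a,m)$ and $(-,a,m')$ must be available, and we add $m+m'\ge0$.

After clearing denominators, $\psi$ belongs to a finite set of linear constraints that depends only on $\Sigma$. The fixed program $\mathcal P$ has, for every rule $\sigma$ and every such $\psi$, the rule
$$\bigwedge_iB_i(y_i,m_i)\wedge E_{\sigma,\psi}(y_0,y_1,\dots)\wedge\psi\to\exists\mathbf z\,H(y_0,m_0).$$
It also has the $\mathit{Out}$-rules. The database $D$ has one $E$-fact for each instruction, listing its tags. It also has all atoms over the predicates of $\Sigma$, the constants of $\Sigma$, and one more constant $\star$, each with the uncoloured tag and number 0.

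We show that $\mathcal P\cup D\models\mathit{Out}(\mathit{acc})$ if and only if there is an accepting run.

**Soundness.** Suppose there is no accepting run. We process a derivation in topological order and assign runs to nulls. We maintain that no atom over a predicate of $\Sigma$ has tag *acc*, and that each such atom satisfies two invariants.

**(I1)** Each coloured position holds a null whose run has that colour. Any two of these runs are equal, or one extends the other by one transition.

**(I2)** Suppose the tag has type $(\tau,a)$, the positions of colour $a$ have run $\gamma$, and the number is $m$.

- If $\tau$ is $+$, then $m\le q(\gamma)$, with equality only if $\gamma$ is integral.
- If $\tau$ is $-$, then $m\le-q(\gamma)$.
- If $\tau$ is $<$, then $m<q(\gamma)$.

Both invariants hold for $D$, and both survive decreasing $m$. Consider a rule application. If its colouring is of the first kind, assign the empty run to the coloured new nulls.

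Otherwise, define the *base* of a body variable of colour $\kappa$ to be its run. For colour $\kappa'$, let the base be its run without the last transition. By (I1) and the residues modulo 3, coloured variables in one body atom have the same base. By connectivity, all have the same base $\gamma$, which has colour $\kappa$. So body variables of colour $\kappa$ have run $\gamma$, and those of colour $\kappa'$ have run $\gamma\delta$. Assign runs to the coloured new nulls in the same way.

In both cases (I1) holds for the head. Each colour $a$ of the rule now stands for one run $\gamma_a$, and $q(\gamma_b)=f_{ab}(q(\gamma_a))$. We check that each step preserves the inequalities of (I2).

A begin step is correct because the empty run is integral and has value 0. A move preserves the weak and the strict inequalities because $f_{ab}$ is strictly increasing. If a move of type $+$ ends with equality, then it began with equality. In that case $\gamma_a$ is integral and $q(\gamma_b)=m'$ is an integer, so $\gamma_b$ is integral.

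At a turn we have $0\le m\le q(\gamma_a)$. If $q(\gamma_a)=0$, then $\gamma_a$ is integral and hence accepting, which is excluded. Thus $m'\le0<q(\gamma_a)$.

This proves (I2) for the head. Finally, readings $(<,a,m)$ and $(-,a,m')$ satisfy $m+m'<0$. So *acc* is never produced.

**Completeness.** Suppose there is an accepting run of length $T\ge2$. We first prepare a derivation and then annotate it. Put $L=2T(s+1)$, and let $r$ be the maximal arity.

Take a tight derivation with a very long chain $u_1\prec u_2\prec\cdots$, and drop the last member of the chain. By Lemma 2(a), nulls are born at all remaining $u_i$, and the sets $N(u_i)$ decrease. Call a triple $i<j<l$ *bad* if $\mathrm{at}(u_l)$ contains a null from $N(u_i)\setminus N(u_j)$. No set of $r+3$ indices has only bad triples, since the atom of its last index would contain $r+1$ distinct nulls. By Ramsey's theorem, there is a subchain $c_0\prec\dots\prec c_L$ without bad triples. Hence, for $l\ge1$,
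$$\text{every null of }N(c_0)\text{ in }\mathrm{at}(c_l)\text{ belongs to }N(c_{l-1}). \tag{2}$$

From now on, marked means $c_0$-marked. For $t\in N(c_0)$, let $\lambda(t)$ be the largest $l$ with $t\in N(c_l)$. Nulls born at $c_l$ have $\lambda=l$.

We claim that the $\lambda$-values in one atom differ by at most one. Let $t,t'$ occur in $\mathrm{at}(v)$ with $\lambda(t)<\lambda(t')=l$. If $v\ne c_l$, then $\mathrm{at}(v)$ contains a member of $N(c_l)$ that is not born at $v$. The null $t$ is not born at $v$ either, since all nulls born there lie in $N(c_l)$. Both therefore occur in the guard premise. Repeating this argument leads to $c_l$, so $t$ occurs in $\mathrm{at}(c_l)$. By (2), $\lambda(t)\ge l-1$, as claimed.

At a node other than $c_0$, a marked existential variable comes with a marked frontier variable whose $\lambda$-value is no larger. By the claim and Lemma 2(b), the $\lambda$-values of all marked variables at one node thus differ by at most $s+1$. Define the *level* of $t$ as $\lfloor\lambda(t)/(s+1)\rfloor$. At each node, the levels take at most two values, and these are consecutive.

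Let $e=e(c_0)$. By Lemma 2(a), every inner node of a path from $c_0$ to $e$ has a null of $N(c_0)$ in its atom. In particular, $e$ has a marked body variable. We define the *time* of a null in one of two ways.

- *Case 1: some marked variable at $e$ has level at least $T$.* The time is $\min(T,\text{level})$.
- *Case 2: all marked variables at $e$ have level below $T$.* The time is $\max(0,\text{level}-T)$.

In both cases, nulls born at $c_0$ have time 0 and nulls born at $c_L$ have time $T$. Give a null of time $i$ the colour of the length-$i$ prefix of the accepting run, and let $q_i\in\mathbb Z$ be the value of this prefix. By the preceding paragraphs, the induced colouring is admissible at every node.

We now annotate the nodes that reach $e$, giving $e$ the tag *acc*. Nodes not mentioned below get no type and the number 0. A node of type $+$ or $<$ uses the colour of some time $i$ occurring in its atom and carries the number $q_i$. A node of type $-$ carries $-q_i$. With these numbers, all moves hold with equality.

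In Case 1, take two paths from $c_0$ to $e$ with disjoint interiors, by (D4). Neither is a single edge, because times 0 and $T$ cannot both occur at $e$. Give the inner nodes of one path type $+$, and those of the other type $-$. The first inner node of each path has $c_0$ as a premise, so it can begin and then move. Each later inner node moves. At $e$, move both readings to the colour of time $T$, and turn the $+$ reading. Since $q_T=0$, the test for *acc* succeeds.

In Case 2, take a path from $c_0$ through $c_L$ to $e$. The node $c_L$ is not its first inner node, again because $T\ge2$. Give the inner nodes before $c_L$ type $+$, as in Case 1. At $c_L$, move to time $T$ and turn. Give $c_L$ and the later inner nodes type $<$. At $e$ all times are 0, so the path supplies a $<$ reading of colour *start* with value $q_0=0$. A begin step supplies a $-$ reading with value 0, and the test succeeds.

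Finally, replace by $\star$ every constant of the original derivation that does not occur in $\Sigma$. Adding the $E$-facts and an $\mathit{Out}$-node gives a derivation of $\mathit{Out}(\mathit{acc})$ from $D$. ∎

### C.3 Proof of Proposition 1

(a) Let $\pi$ be tight. We construct an unfolding of depth at most $s$. By tightness, it is isomorphic to $\pi$.

Its nodes are pairs $(\rho,v)$, where $v$ is a node of $\pi$ and $\rho$ is a sequence of nodes. They are generated from the root $(\varepsilon,\text{root})$. The $i$-th premise of $(\rho,v)$ is $(\rho,v[i])$ if $B_i$ is the ward, and $(\rho v,v[i])$ otherwise. A rule without dangerous variables has no ward.

A variable with value $(b,z)$ at $v$ gets the value $((\rho,b),z)$ if it occurs in the ward or the head, and $((\rho v,b),z)$ otherwise. By wardedness, a null-valued variable of the first kind occurs in no body atom other than the ward. So this defines a derivation.

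Call the nodes with the same first component a *block*. The block $\varepsilon$ is a path, and none of its nodes has two outgoing edges. At most $s$ edges leave a block $\rho v$, and all lead to $(\rho,v)$. Each node of the block has at most one premise in the block, and some node has none. A block with $n$ nodes thus has at most $n-1+s$ outgoing edges in total. Each of its nodes has at least one, so at most $s-1$ have more than one.

If $u\prec w$, then $u$ has more than one outgoing edge. Moreover, $w$ lies in the block $\rho v$ of $u$, since $(\rho,v)$ post-dominates that block. Hence every chain has at most $s$ nodes.

(b) In a tight derivation, a joined null is born at every node $u$ with more than one outgoing edge. Otherwise, duplicate $u$ with the same premises and give one outgoing edge to the copy. Then recompute the substitutions in topological order. A body variable whose value was born at $u$ has a single body occurrence, and it takes whichever version of the null it finds there. This gives a non-injective unfolding.

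In a chain $u_1\prec\dots\prec u_k$, joined nulls are therefore born at $u_1,\dots,u_{k-1}$. Their ranks strictly increase by Lemma 2(a). Hence $k-1\le c+r$. ∎

### C.4 Proof of Theorem 4

The output of Algorithm 1 derives exactly the encodings of the facts that $\mathcal P^f$ derives using only terms of height at most $k$. Numeric terms and comparisons are copied unchanged, so linearity and type-consistency are preserved.

**Soundness.** Suppose $\mathcal P\cup D\not\models\alpha$. Regard $R(\cdot,m)$ as a separate predicate for each integer $m$. Then $\mathcal P$, $D$, and the limit conditions form a countable first-order theory over objects alone. Take an $\omega$-saturated model $I$ of this theory in which $\alpha$ is false.

Fix $\sigma$ and $K$ as in Step 1, and values $\mathbf a$ for $K$. Let $\mathbf y$ be the other object variables of the head. Write $H_m(\mathbf a,\mathbf y)$ for the head with numeric argument $m$. The set
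$$\{H_m(\mathbf a,\mathbf y)\;:\;I\models\exists\mathbf y\,H_m(\mathbf a,\mathbf y)\}$$
is finitely satisfiable in $I$, because among finitely many of its members the one with the largest $m$ implies the others. By saturation, one tuple satisfies the whole set. Let this tuple give the values $f_{\sigma,K,y}(\mathbf a)$. If the head has no number, choose any witness, or an arbitrary tuple if there is none.

Whenever the body of $\sigma$ holds in $I$, so does $\exists\mathbf y\,H_m(\mathbf a,\mathbf y)$ for the number $m$ that the rule computes. The expansion of $I$ is thus a model of $\mathcal P^f\cup D$. Hence $\mathcal P^f\cup D\not\models\alpha$.

**Completeness.** Suppose $\mathcal P\cup D\models\alpha$. By (D3), there is a derivation of $\alpha$ of depth at most $k$. We replay it in $\mathcal P^f$ in topological order, with the same numbers. At each node $v$, every object in $\mathrm{at}(v)$ gets a ground term as its *name*. Constants name themselves.

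Let $t$ be a null born at $b$. We give $t$ a new name at each post-dominator of $b$ whose atom contains $t$, including $b$ itself. We maintain that the name of $t$ at $v$ is the one given at the last post-dominator of $b$ that reaches $v$. By (D2), the atom of that post-dominator does contain $t$.

Suppose that $t$ occurs in a premise $w$ of $v$. Let $d$ be the last post-dominator of $b$, other than $v$, that reaches $v$. A path from $b$ through the edge $w\to v$ to the root contains $d$ before $v$. So $d$ is the last post-dominator of $b$ that reaches $w$. Hence all premises of $v$ that contain $t$ use the name given at $d$, and the joins at $v$ hold for the names.

Let $\sigma$ be the rule of $v$ with frontier variables of equal value identified. Let $K$ consist of the frontier variables whose value is a constant, or a null whose birth is not post-dominated by $v$. Apply the rule of $\mathcal P^f$ for $\sigma$ and $K$. It keeps the names of the values of $K$ and gives new names to the other nulls in the head, as required.

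It remains to bound the heights. Suppose that a null $t$ is kept at $v$ and was last named at $d$. The node $e(d)$ is a later post-dominator of the birth of $t$, so it does not reach $v$. By (D4), $d\prec v$. Every argument of a name created at $v$ is therefore a constant or a name created at some $d\prec v$.

By induction, the height of a name created at $v$ is at most the number of nodes in a longest $\prec$-chain ending at $v$. This is at most $k$. The root atom contains only constants, so the output program derives $\alpha$. ∎
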